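# On the Leakage Mismatch Tolerated by the NIC Algorithm for Subspace Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The novel information criterion (NIC) algorithm relies on a leakage factor between zero and one to make its weight matrix orthonormal. We show that this property depends on all sensors using nearly the same factor, and we determine how nearly. We treat the batch algorithm with a positive definite covariance matrix. For real data and one principal component, any three distinct factors, however close or small, admit an open set of covariance matrices for which the algorithm has a stable limit cycle. The cycle is far from orthonormal and attracts an open set of unit-norm initial vectors. A mismatch of order $1/\log\kappa$ suffices, where $\kappa$ is the eigenvalue spread. Conversely, for real or complex data and any subspace dimension, a mismatch below a small multiple of $1/\log\kappa$ is harmless: every full-rank start converges to an orthonormal matrix. The multiple depends only on the nominal factor and the number of sensors. The tolerated mismatch is therefore of exact order $1/\log\kappa$ when the subspace has codimension at least two.**

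## I. Introduction

Many tasks in array processing and data compression require an orthonormal basis of the principal subspace of a covariance matrix. The NIC algorithm of Miao and Hua [1] is designed to produce one without a separate orthonormalization. It mixes the previous estimate with a step of the PAST algorithm [2], in a proportion called the leakage factor. Both algorithms belong to the power-based family surveyed in [3].

The limit of a vanishing leakage factor was analyzed in [1] and [4]. Hua and Chen [5] treated an arbitrary fixed factor in $(0,1)$. They proved that the weights stay bounded and of full rank, and that they become orthonormal provided that their component outside the principal subspace vanishes. They conjectured that this proviso follows from an eigenvalue gap and a nonsingular initial projection onto that subspace. A notable feature of their results is that the factor need not be matched to the data.

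Since every factor in $(0,1)$ works, one may expect that each sensor can have its own. This change preserves the fixed points and the gradient structure of the algorithm. It also arises naturally when the NIC criterion is used for a generalized eigenvalue problem. Two later results support the expectation. Determinant criteria for principal subspaces have no spurious local optima [6]. For a square-root criterion going back to Auchmuty [7], Liu and Xia [8] proved global convergence in the generalized problem over a range of step sizes that does not depend on the covariance. We know of no corresponding result for the logarithmic criterion of NIC.

In this correspondence, we show that the expectation is false, and we find the order of the largest harmless mismatch. Section II states the results. Section III constructs the limit cycle. Section IV proves the matching convergence theorem.

## II. NIC Algorithm With Unequal Leakage Factors

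Let $C$ be an $n\times n$ positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\kappa(C)=\lambda_1/\lambda_n$. For an $n\times p$ matrix $W$ of rank $p<n$, define

$$M(W)=W^HCW,\qquad P(W)=CWM(W)^{-1}.$$

Then $W^HP(W)=I$. The NIC criterion

$$J(W)=\tfrac12\log\det M(W)-\tfrac12\operatorname{tr}W^HW$$

has gradient $P(W)-W$. We study the iteration

$$W_{k+1}=(I-A)W_k+AP(W_k),\qquad A=\operatorname{diag}(\alpha_1,\dots,\alpha_n),\quad 0<\alpha_i<1. \tag{1}$$

The algorithm of [5] is the case $A=\alpha I$. Throughout, $\alpha\in(0,1)$ is the nominal factor and $\beta=1-\alpha$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and call $\|A-\alpha I\|$ the *mismatch*.

The iteration is always defined, because $W_k^HA^{-1}W_{k+1}=W_k^H(A^{-1}-I)W_k+I$ is nonsingular. For every $A$, its fixed points are the orthonormal bases of invariant subspaces of $C$. When $p=1$, we write $w$ for $W$.

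*Theorem 1:* Let the data and weights be real, $p=1$, and $n\ge3$.

a) Suppose that $A$ has at least three distinct diagonal entries, and let $R>1$. There is a positive definite $C$ with $\lambda_1>\lambda_2$ for which (1) has an asymptotically stable periodic orbit with the following properties.

- Every point of the orbit satisfies $\|w\|>R$.
- Some point of the orbit satisfies $w^TCw/w^Tw<\lambda_2/R$.
- The orbit attracts a nonempty open subset of the unit sphere.

These conclusions persist under small changes of $A$ and $C$.

b) For each $\alpha$ there is $c_2=c_2(\alpha)$ such that, for all large $\kappa$, an example as in a) exists with $R=2$, $\kappa(C)\le\kappa$, and mismatch at most $c_2/\log\kappa$.

*Theorem 2:* Let the data be real or complex, and let $1\le p<n$. There is $c_1=c_1(\alpha,n)>0$ such that, if

$$\|A-\alpha I\|\le \frac{c_1}{1+\log\kappa(C)},$$

then (1) converges from every full-rank $W_0$ to an orthonormal basis of an invariant subspace of $C$. If $\lambda_p>\lambda_{p+1}$, this is the principal subspace for almost every $W_0$.

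Let $\delta^*(\kappa)$ be the supremum of those $\delta$ for which $W_k^HW_k\to I$ whenever the mismatch is at most $\delta$, $\kappa(C)\le\kappa$, and $W_0$ has full rank.

*Corollary:* Fix $\alpha$, $p$, and $n\ge p+2$. For real or complex data,

$$\delta^*(\kappa)=\Theta(1/\log\kappa)\qquad(\kappa\to\infty).$$

*Proof:* Theorem 2 gives the lower bound. For the upper bound, take $(A,C,w_k)$ from Theorem 1b) in dimension $n-p+1$. Then $W_k=I_{p-1}\oplus w_k$ solves (1) for $\alpha I_{p-1}\oplus A$ and $\lambda_1I_{p-1}\oplus C$. ∎

By the openness in Theorem 1, this failing trajectory can be chosen to start from an orthonormal matrix with a nonsingular projection onto the principal subspace. We claim its stability only for real data and $p=1$.

For $A=\alpha I$, Theorem 2 removes the proviso from the orthonormal property in [5]. It does not identify the exceptional null set, so it does not prove the conjecture of [5] as worded there.

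Theorem 1 also applies to generalized eigenvectors. If $A=\gamma B$, the substitutions $w=B^{1/2}x$ and $K=B^{1/2}CB^{1/2}$ turn (1) into gradient ascent with step $\gamma$ on

$$\tfrac12\log x^TKx-\tfrac12x^TBx.$$

Suppose that the real positive definite matrix $B$ has at least three distinct eigenvalues. Then every step $0<\gamma<1/\|B\|$ produces a stable cycle for some $K$. The guarantee of [8] thus has no counterpart for the logarithmic criterion.

## III. A Stable Limit Cycle

We first take $n=3$. Order the sensors so that $F=I-A=\operatorname{diag}(f_1,f_2,f_3)$ has $f_1>f_2>f_3$. For $h>0$, set

$$\varepsilon=h^2,\qquad w=h^{-1}A^{1/2}x,\qquad K=A^{1/2}CA^{1/2}.$$

Then (1) becomes

$$x\mapsto\Phi(x)=Fx+N(x),\qquad N(x)=\frac{\varepsilon Kx}{x^TKx}, \tag{2}$$

and

$$D\Phi(x)=F+\frac{\varepsilon K}{x^TKx}-\frac2\varepsilon N(x)N(x)^T. \tag{3}$$

We will give $K$ orthonormal eigenvectors $a,b,v$ with eigenvalues of orders $1,\varepsilon^2,\varepsilon^4$. Away from the plane $a^\perp$, the map is nearly $x\mapsto Fx$. Near that plane, $N$ can cause a jump.

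The cycle starts near $v$, jumps, and decays for $s$ steps to a point near $a^\perp$. It jumps again and decays for $t$ steps back to its start. Unequal factors make this return possible, because they turn a decaying vector. We first solve the limiting problem at $h=0$ and then continue the solution, as is done at an anti-integrable limit [9]. The main difficulty is stability, since (3) is unbounded at the first jump.

### A. The Limiting Orbit

Let $E=f_1F^{-1}=\operatorname{diag}(1,E_2,E_3)$, so that $1<E_2<E_3$. Choose positive integers $m$ and then $d$ such that

$$\tau:=\frac{E_3^m-1}{E_2^m-1}>2,\qquad G:=(E_3/E_2)^d>2\tau. \tag{4}$$

Let $s$ be a large integer and put $t=s+d$.

The frame $(a,b,v)$ depends on three parameters, $\zeta_2,\zeta_3>0$ and $\phi\in(0,\pi/2)$. With $\zeta=(1,\zeta_2,\zeta_3)^T$, let $v$ be the unit vector along $E^{-s}\zeta$. Let $a\perp v$ be the unit vector whose last two entries are a positive multiple of $(\cos\phi,\sin\phi)$. Put $b=v\times a$.

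Define a scalar $u$ and a vector $y\perp a$ by

$$F^t(Fy+ua)=v. \tag{5}$$

They are uniquely determined because $a^TF^{-1}a>0$. Further, put

$$u_b=b^T(F^{-s}y-Fv),\qquad \xi=\frac{v^TFv}{u_b-b^TFv},\qquad g_j=a^TF^ja,$$

$$\Delta(i,j)=\det\big[\,a,\ \ F^{-i}(v+\xi b),\ \ (b^Ty)F^{j+1}a-ug_jb\,\big].$$

We impose three equations on the three parameters:

$$v^TF^{-s}y=v^TFv,\qquad v^TF^{-s-m}y=0,\qquad \Delta(t,s)=0. \tag{6}$$

The first will close the orbit, the second will make it reachable from the unit sphere, and the third will make it stable.

*Lemma 1:* For all large $s$, (6) has a solution with a nonsingular Jacobian. At this solution, $u$, $b^Ty$, $u_b$, and $\xi$ are positive, $\Delta(s,t)\ne0$, and for all $j\ge1$,

$$a^TF^{-j}v\ge a_2v_2(f_2^{-1}-f_1^{-1})>0,\qquad a^TF^{-j}y\ge a_3y_3(f_3^{-1}-f_2^{-1})>0. \tag{7}$$

*Proof:* We rescale (6) so that it has a limit as $s\to\infty$. Let

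$$\eta=(\eta_1,\eta_2,\eta_3)=\big(f_1^{s+t},\ E_2^{-s},\ (E_2/E_3)^s\big),$$

which tends to zero. Treat $\eta$ and the diagonal matrices $F,E^m,E^d$ as independent variables. Call a quantity *regular* if it is analytic in these variables and in $(\zeta_2,\zeta_3,\phi)$ near $\eta=0$.

Since $E^{-s}=\operatorname{diag}(1,\eta_2,\eta_2\eta_3)$, the vectors $a,b,v,E^sv$ are regular, and $a_1$ is divisible by $\eta_2$. Hence

$$\hat a=f_2^{-s}F^sa=\operatorname{diag}(\eta_2^{-1},1,\eta_3)\,a,\qquad \hat u=f_1^tu,\qquad \hat y=f_1^ty$$

are regular. At $\eta=0$ we have

$$a=(0,\cos\phi,\sin\phi)^T,\quad b=(0,-\sin\phi,\cos\phi)^T,\quad E^sv=\zeta,\quad \zeta^T\hat a=0.$$

Moreover,

$$\eta_1\eta_2\eta_3\,u_b=b^T\operatorname{diag}(\eta_2\eta_3,\eta_3,1)\,\hat y-\eta_1\eta_2\eta_3\,b^TFv.$$

Wherever $\hat y_3>0$, it follows that $\xi/(\eta_1\eta_2\eta_3)$ is regular and positive. Thus $\xi E^sb$ is regular and vanishes at $\eta=0$.

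After multiplication by powers of $f_1$ and $f_2$, the equations (6) are therefore regular. With $z=E^d\zeta$, they read at $\eta=0$

$$\zeta^T\hat y=0,\qquad \zeta^TE^m\hat y=0,\qquad \det\big[a,\ z,\ (b^T\hat y)F\hat a-\hat u(a^T\hat a)b\big]=0, \tag{8}$$

where $z=F\hat y+\hat ua$. In the same way, $\Delta(s,t)$ becomes

$$\det\big[a,\ \zeta,\ (b^T\hat y)FE^{-d}\hat a-\hat u(a^TE^{-d}\hat a)b\big]. \tag{9}$$

Write $\zeta=Fy'+u'a$ with $y'\perp a$. Then $\zeta^T\hat y=z^Ty'$. On the surface where this number vanishes, $a\times z$ is a nonzero multiple of $y'$, and $a\times\zeta$ is a nonzero multiple of $\hat y$. From $\zeta^T\hat a=0$ we obtain

$$y'^TF\hat a=-u'\,a^T\hat a,\qquad \hat y^TFE^{-d}\hat a=-\hat u\,a^TE^{-d}\hat a.$$

Both $a^T\hat a$ and $a^TE^{-d}\hat a$ are positive. On that surface, the determinants in (8) and (9) are thus nonzero multiples of

$$u'\,b^T\hat y+\hat u\,b^Ty'\qquad\text{and}\qquad \hat u\,b^T\hat y, \tag{10}$$

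respectively.

Now introduce polar coordinates by

$$\sqrt{f_1}F^{-1/2}\zeta=(1,\rho'\cos\theta',\rho'\sin\theta')^T,\qquad \sqrt{f_1}F^{-1/2}z=(1,\rho\cos\theta,\rho\sin\theta)^T,$$

and let $F^{-1/2}a$ point along $(0,\cos\psi,\sin\psi)^T$. We may use $(\rho',\theta',\psi)$ as the parameters. Then $\tan\theta=G\tan\theta'$, and $\rho/\rho'$ depends only on $\theta'$.

The vector $F^{1/2}\hat y$ is the projection of $F^{-1/2}z$ orthogonal to $F^{-1/2}a$. Hence

$$\sqrt{f_1}F^{1/2}\hat y=(1,0,0)^T+\rho\sin(\theta-\psi)\,(0,-\sin\psi,\cos\psi)^T,$$

and $\hat u$ is a positive multiple of $\rho\cos(\theta-\psi)$. The same formulas, with $\rho',\theta'$ in place of $\rho,\theta$, give $y'$ and $u'$. Using the first equation of (8) to simplify the other two, we arrive at

$$\rho\rho'\sin(\theta-\psi)\sin(\psi-\theta')=1,\qquad \tan\psi=\tau\tan\theta',\qquad \tan(\theta-\psi)=\tan(\psi-\theta').$$

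The last two equations reduce to

$$\tau\big((G+1)\tau-2G\big)\tan^2\theta'=G+1-2\tau.$$

By (4), this has a simple root $\theta'\in(0,\pi/2)$, and $\theta'<\psi<\theta$. The first equation then has a simple root $\rho'>0$. Thus (8) has a solution with a nonsingular Jacobian.

At this solution, $\hat u$, $b^T\hat y$, $\hat y_1$, and $\hat y_3$ are positive, and (9) is nonzero by (10). The implicit function theorem carries these facts to all small $\eta$.

Finally, $v$ has positive entries and $a_2,a_3>0$, so $a_1<0$. Since $a^Tv=a^Ty=0$,

$$a^TF^{-j}v=\sum_{i=2,3}a_iv_i(f_i^{-j}-f_1^{-j}),\qquad a^TF^{-j}y=\sum_{i=1,3}a_iy_i(f_i^{-j}-f_2^{-j}).$$

All four terms are positive and increase with $j$. This gives (7). ∎

### B. Continuation and Stability

The next lemma turns the limiting orbit into a true orbit whose multipliers are all zero.

*Lemma 2:* Fix $s$ as in Lemma 1. For all small $h>0$, there are a positive definite $K$ and a fixed point $X$ of $\Phi^{s+t+2}$ at which $D\Phi^{s+t+2}$ is nilpotent. Some point $Z$ with $Z^TAZ=\varepsilon$ is mapped into the orbit of $X$. As $h\to0$, this orbit stays away from the origin, $X\to v$, $X^TKX=O(\varepsilon^4)$, and the eigenvalues of $K$ have exact orders $1,\varepsilon^2,\varepsilon^4$.

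*Proof:* We use the twelve independent unknowns

$$\zeta_2,\ \zeta_3,\ \phi,\ u,\ y_b,\ y_v,\ u_a,\ u_b,\ \ell_a,\ \ell_b,\ \mu,\ \nu.$$

Put $r=1/(2uy_b)$, $q=1/(2u_b)$, and $y=y_bb+y_vv$. In the coordinates of the frame $(a,b,v)$, define

$$\begin{aligned}
K&=\operatorname{diag}(1,\ \varepsilon^2r^2,\ \varepsilon^4r^2q^2),\\
X&=\big(2\varepsilon^3r^2q^2u_a,\ \ \varepsilon q(1-2\varepsilon q^2\nu),\ \ 1\big)^T,\\
Y&=\big(\varepsilon ry_b(1-2\varepsilon r^2y_b^2\mu),\ \ y_b,\ \ y_v\big)^T,\\
Z&=h\tilde Z/\|A^{1/2}\tilde Z\|,\qquad \tilde Z=(h^7r^2q^2\ell_a,\ \ h^3q^2\ell_b,\ \ 1)^T.
\end{aligned}$$

Direct substitution gives

$$\begin{aligned}
X^TKX&=2\varepsilon^4r^2q^2\big(1-2\varepsilon q^2\nu+O(\varepsilon^2)\big),\\
Y^TKY&=2\varepsilon^2r^2y_b^2\big(1-2\varepsilon r^2y_b^2\mu+O(\varepsilon^2)\big),\\
N(X)&=\big(u_a+O(\varepsilon),\ \ u_b+O(\varepsilon^2),\ \ \varepsilon/2+O(\varepsilon^2)\big)^T,\\
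N(Y)&=\big(u+O(\varepsilon^2),\ \ \varepsilon/(2y_b)+O(\varepsilon^2),\ \ O(\varepsilon^3)\big)^T,\\
N(Z)&=\|A^{1/2}v\|\,(\ell_a,\ell_b,0)^T+O(h).
\end{aligned}$$

All these expressions are analytic at $h=0$. By (3), so is $D\Phi(Y)$, with value

$$F+\mu aa^T-(u/y_b)(ab^T+ba^T). \tag{11}$$

In $\Gamma=D\Phi(X)$, the $(1,1)$ entry has leading term $1/(2r^2q^2\varepsilon^3)$. The $(1,2)$ and $(2,1)$ entries have at most simple poles in $\varepsilon$, and the other entries are analytic. At $h=0$, the lower right $2\times2$ block is

$$\bar\Gamma=\begin{bmatrix}b^TFb+\nu& b^TFv-u_b\\ b^TFv-u_b& v^TFv\end{bmatrix}.$$

Let $S=D\Phi^t(\Phi(Y))\,D\Phi(Y)\,D\Phi^s(\Phi(X))$, and let $\chi$ denote the sum of the principal $2\times2$ minors. Consider the twelve equations

$$\Phi^{t+1}(Y)=X,\qquad \Phi^{s+1}(X)=Y,\qquad \Phi^{s+m+1}(Z)=Y, \tag{12a}$$

$$\varepsilon^3\operatorname{tr}(\Gamma S)=0,\qquad \varepsilon^3\det\Gamma=0,\qquad \varepsilon^3\chi(\Gamma S)=0. \tag{12b}$$

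We solve them at $h=0$ by successive elimination.

The first equation of (12a) is (5), and it determines $u,y_b,y_v$. The second is $F^s(Fv+u_aa+u_bb)=y$. It determines $u_a,u_b$ and leaves the first equation of (6). Likewise, the third determines $\ell_a,\ell_b$ and leaves the second equation of (6).

The intermediate points of these trajectories are of the form $F^{-j}v$ or $F^{-j}y$ with $j\ge1$. By (7), they avoid $a^\perp$. Hence (12a) and $S$ are analytic at $h=0$ near the solution of Lemma 1. Every minor of $\Gamma$ has a pole of order at most three in $\varepsilon$. By the Cauchy–Binet formula, (12b) is analytic as well. Apart from the factor $1/(2r^2q^2)$, at $h=0$ it reads

$$S_{11}=0,\qquad \det\bar\Gamma=0,\qquad \sum_{i,j\in\{2,3\}}\bar\Gamma_{ij}\,(S_{11}S_{ji}-S_{1i}S_{j1})=0. \tag{13}$$

The first equation is affine in $\mu$ with slope $g_sg_t>0$. The second is affine in $\nu$ with slope $v^TFv>0$. Once they are solved, we have, as an operator on $a^\perp$,

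$$\bar\Gamma=\xi^{-2}(v^TFv)\,\omega\omega^T,\qquad \omega=b-\xi v.$$

The last expression in (13) then equals

$$-\xi^{-2}(v^TFv)\,(\omega^TSa)\,(\omega^TS^Ta). \tag{14}$$

Every $x\perp a$ differs from $(\omega^Tx)b$ by a multiple of $v+\xi b$. Therefore

$$\det[a,\ F^{-j}(v+\xi b),\ F^{-j}x]=-g_j(\det F)^{-j}\,\omega^Tx.$$

Apply this with $(x,j)=(Sa,t)$ and with $(x,j)=(S^Ta,s)$, and use (11). We obtain

$$\Delta(t,s)=-y_bg_t(\det F)^{-t}\,\omega^TSa,\qquad \Delta(s,t)=-y_bg_s(\det F)^{-s}\,\omega^TS^Ta. \tag{15}$$

Since $\Delta(s,t)\ne0$, (14) is a nonvanishing multiple of $\Delta(t,s)$.

We have eliminated nine unknowns with nonsingular pivots, and the remaining system is (6). By Lemma 1, (12) has a solution at $h=0$ with a nonsingular Jacobian. This solution continues to small $h>0$. There, (12a) gives the orbit and the point $Z$, while (12b) says that all eigenvalues of $S\Gamma=D\Phi^{s+t+2}(X)$ vanish. The remaining assertions follow from the formulas for $K$, $X$, and the limiting orbit. ∎

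### C. Proof of Theorem 1

*Part a):* Take $C=A^{-1/2}KA^{-1/2}$. Its eigenvalues also have orders $1,\varepsilon^2,\varepsilon^4$. On the orbit of Lemma 2, $\|w\|$ is at least a constant times $1/h$. The Rayleigh quotient at the point corresponding to $X$ is $O(\varepsilon^4)$. This gives the first two properties for small $h$.

The point $Z$ corresponds to a unit vector $w$, and the basin of the orbit is open. This gives the third property. Since all multipliers lie inside the unit circle, the conclusions persist under small changes of $A$ and $C$.

For $n>3$, use three sensors with distinct factors and extend $C$ by $\lambda_3I$. The derivative along the orbit gains a diagonal block with entries $1-\alpha_i+\alpha_i\lambda_3/(w^TCw)$. These lie in $(0,1)$ because $\|w\|>1$, so the orbit remains stable.

*Part b):* For large $m$, take

$$F=\operatorname{diag}(2^{1/m}\beta,\ \beta,\ 2^{-1/m}\beta),\qquad d=3m,\qquad s=Lm,$$

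and give any further sensors the factor $\alpha$. The mismatch is at most $1/m$. Also $E^m=\operatorname{diag}(1,2,4)$, $\tau=3$, and $G=8$, so (4) holds. We show that $h$ need only be exponentially small in $m$. Below, $c$ denotes positive constants that depend only on $\alpha$ and may change from line to line.

The rescaled system in the proof of Lemma 1 is also regular at $F=\beta I$, with $E^m$ and $E^d$ held fixed, and its solution at $\eta=0$ is nonsingular there. Fix an integer $L$ so large that $\eta=(0,2^{-L},2^{-L})$ lies in the neighborhood supplied by the implicit function theorem.

As $m\to\infty$, the actual pair $(\eta,F)$ converges to this $\eta$ and $\beta I$. Hence the solution and the inverse of the rescaled Jacobian converge. The rescaled versions of $u,y_b,u_b,\xi,\Delta(s,t)$ have nonzero limits. Undoing the scaling gives three estimates.

- The numbers $u,y_b,u_b,r,q,\xi,g_s,g_t,|\Delta(s,t)|$ lie in $[e^{-cm},e^{cm}]$.
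- All twelve unknowns and all points of the limiting trajectories have size at most $e^{cm}$.
- The lower bounds in (7) are at least $e^{-cm}$.

We next bound (12) in a complex neighborhood of its solution at $h=0$. The frame is holomorphic on a neighborhood of fixed size. After powers of $h$ are canceled, the jumps, their derivatives, and the minors of $\Gamma$ multiplied by $\varepsilon^3$ are given by fixed algebraic formulas. At $h=0$, their denominators are products of powers of $u,u_b,y_b$, and $\|A^{1/2}v\|$.

There are $O(m)$ other steps. Near each of them, $\|x\|\le e^{cm}$ and $|a^Tx|\ge e^{-cm}$, so $\|N(x)\|\le |h|$ once $|h|\le e^{-cm}$ for a large enough $c$. By induction over the steps, a perturbation of $h$ and the unknowns changes the trajectories by at most $e^{cm}$ times its size. Cauchy's estimate bounds the derivatives that occur in $S$. Thus, for some $B=e^{cm}$, the functions in (12) are holomorphic and bounded by $B$ on a polydisc of radius $1/B$.

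The inverse Jacobian of (12) at $h=0$ also has norm at most $e^{cm}$. Indeed, the entries of the Jacobian obey such a bound, and so do the inverses of the pivots in the proof of Lemma 2. By (14) and (15), the final $3\times3$ block is the rescaled Jacobian of Lemma 1, with rows multiplied by factors of modulus in $[e^{-cm},e^{cm}]$. Enlarge $B$ to cover this bound.

The first and second derivatives of (12) are $O(B^2)$ and $O(B^3)$ on the half-size polydisc. For $|h|\le B^{-9}$, Newton's map with the Jacobian frozen at $h=0$ is therefore a contraction of the real ball of radius $B^{-5}$. Hence (12) has a real solution with $h=e^{-cm}$.

Increasing this last $c$ gives the two inequalities of part a) with $R=2$. Finally,

$$\kappa(C)\le\frac{\kappa(A)}{\varepsilon^4r^2q^2}\le e^{cm}.$$

Choosing $m=\lfloor(\log\kappa)/c\rfloor$ completes the proof. ∎

## IV. Convergence Under a Small Mismatch

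We now return to general $p$ and write $M_k=M(W_k)$ and $P_k=P(W_k)$. As in [5], the starting point is the identity

$$\|(\beta W_k+\alpha P_k)x\|^2=\beta^2\|W_kx\|^2+2\alpha\beta\|x\|^2+\alpha^2\|P_kx\|^2.$$

Since $\|W_kx\|\,\|P_kx\|\ge\|x\|^2$, it implies

$$\|(\beta W_k+\alpha P_k)x\|\ge\max\big\{\beta\|W_kx\|,\ \alpha\|P_kx\|,\ 2\sqrt{\alpha\beta}\,\|x\|\big\}. \tag{16}$$

We also use $P_k^HC^{-1}P_k=M_k^{-1}$, which gives $\|P_k\|\le\sqrt{\kappa(C)}/\sigma_{\min}(W_k)$.

Call a sequence of full-rank matrices $W_k$ an *$\epsilon$-trajectory* if there are matrices $U_k$ such that, for all large $k$ and all $x$,

$$U_{k+1}=\beta U_k+\alpha P_k,\qquad \|(W_k-U_k)x\|\le\epsilon\|W_kx\|. \tag{17}$$

We prove two lemmas. The first shows that the effect of a mismatch accumulates over only $O(1+\log\kappa)$ steps. The second shows that $\epsilon$-trajectories become nearly stationary, uniformly in $C$.

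*Lemma 3:* Let $\delta=\|A-\alpha I\|$. There is $c=c(\alpha)$ such that, if $\epsilon:=c\,\delta(1+\log\kappa(C))\le1$, every solution of (1) is an $\epsilon$-trajectory. It is bounded, and $\sigma_{\min}(W_k)\ge\sqrt{\alpha\beta}$ for $k\ge1$.

*Proof:* Put $\gamma=\delta/(\alpha\beta)$. We may assume $\gamma\le1/2$. Write

$$W_{k+1}=\beta W_k+\alpha P_k+\mathcal E_k,\qquad \mathcal E_k=(A-\alpha I)(P_k-W_k).$$

By (16), $\|\mathcal E_kx\|\le\gamma\|(\beta W_k+\alpha P_k)x\|$. It follows that $\sigma_{\min}(W_{k+1})\ge\sqrt{\alpha\beta}$ and

$$\|\mathcal E_kx\|\le2\gamma\|W_{k+1}x\|,\qquad \|W_{k+1}x\|\ge(1-\gamma)\beta\|W_kx\|. \tag{18}$$

Since $\|I-A\|\le1-\alpha/2$, we have

$$\limsup_k\|W_k\|\le B:=\frac2\alpha\sqrt{\frac{\kappa(C)}{\alpha\beta}}.$$

Let $T$ be the least positive integer with $2B\beta^T/\alpha<\sqrt{\alpha\beta}$. Then $T$ is at most a constant depending on $\alpha$ times $1+\log\kappa(C)$. Choose $c$ so that $5\gamma T\le\epsilon$.

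Define $U_k$ by the recursion in (17), with $U_0=W_0$. By (18),

$$\|(W_k-U_k)x\|\le2\gamma\sum_{j=0}^{k-1}\beta^j\|W_{k-j}x\|.$$

Each term with $j<T$ is at most $(1-\gamma)^{-j}\|W_kx\|\le2\|W_kx\|$. For large $k$, the remaining terms sum to at most $\frac12\sqrt{\alpha\beta}\,\|x\|\le\frac12\|W_kx\|$. The right side is therefore at most $5\gamma T\|W_kx\|$. ∎

*Lemma 4:* For every $\eta>0$ there is $\epsilon=\epsilon(\alpha,n,\eta)>0$ such that, for every positive definite $C$, every $\epsilon$-trajectory satisfies $\limsup_k\|P_k-W_k\|\le\eta$.

*Proof:* We use induction on $p$, the case $p=0$ being empty. Suppose that there is a sequence of counterexamples with $\epsilon\to0$. We freely pass to subsequences and discard initial segments of the trajectories. The symbols $o(1)$ and $O(1)$ refer to $\epsilon\to0$ and are uniform in the remaining $k$. We will show that the directions of least output power settle, and then remove them.

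*Step 1) Normalization.* By (16) and (17), for $\epsilon\le1/3$,

$$\|W_{k+1}x\|\ge\tfrac12\max\big\{\beta\|W_kx\|,\ \alpha\|P_kx\|,\ 2\sqrt{\alpha\beta}\,\|x\|\big\}. \tag{19}$$

Thus $\sigma_{\min}(W_k)\ge\sqrt{\alpha\beta}$, and in each counterexample $P_k$, $U_k$, and $W_k$ are bounded. Scaling $C$ does not change $P_k$, so we may arrange that $\liminf_k\lambda_{\min}(M_k)=1$. Then

$$\|C^{-1/2}P_k\|=\|M_k^{-1/2}\|\le1+o(1),\qquad \|C^{-1/2}U_k\|\le1+o(1), \tag{20}$$

where the second bound follows from the recursion for $U_k$.

By unitary invariance, take $C$ diagonal. We may assume that each of its entries converges in $[0,\infty]$. Let $\Pi_-,\Pi_0,\Pi_+$ project onto the coordinates whose limits are less than, equal to, and greater than one.

By (20), $\|(I-\Pi_+)U_k\|\le1+o(1)$. Also $\|\Pi_+W_kx\|\le\|M_k^{1/2}x\|$. Together with (17) and (20), these bounds give

$$\|W_kx\|\le3\|M_k^{1/2}x\|. \tag{21}$$

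Hence $(W_k-U_k)M_k^{-1}=o(1)$. For $\Pi=\Pi_-$ or $\Pi_0$, we obtain

$$\Pi U_{k+1}=\beta\,\Pi U_k+\alpha\,C\Pi U_kM_k^{-1}+o(1).$$

For $\Pi_-$ this recursion is a uniform contraction, so $\Pi_-U_k=o(1)$. For $X_k:=\Pi_0U_k$, it gives

$$X_{k+1}=X_k(\beta I+\alpha M_k^{-1})+o(1),\qquad \|X_k\|\le1+o(1). \tag{22}$$

*Step 2) A direction of least power is nearly stationary.* Suppose that $\|x\|=1$ and $x^HM_{k+1}x\le1+o(1)$. We claim that

$$P_kx=W_kx+o(1),\qquad \|W_kx\|=1+o(1),\qquad \|X_{k+1}x\|=1+o(1). \tag{23}$$

By (21) and (19), the vectors $W_{k+1}x$, $W_kx$, and $P_kx$ are $O(1)$. Put $y=\alpha U_kx+\beta P_kx$. By (20) and the Cauchy–Schwarz inequality,

$$|y^HW_{k+1}x|\le\|C^{-1/2}y\|\,\|M_{k+1}^{1/2}x\|\le1+o(1).$$

On the other hand, (17) and $W_k^HP_k=I$ give

$$y^HW_{k+1}x=1+\alpha\beta\|(P_k-W_k)x\|^2+o(1).$$

The first two parts of (23) follow.

The vector $w=W_{k+1}x$ now satisfies $\|w\|=1+o(1)$, $w^HCw\le1+o(1)$, and $\Pi_-w=o(1)$. This forces $\Pi_+w=o(1)$, which proves the third part.

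*Step 3) The number of such directions becomes constant.* Let $(X,L,X_+)$ be any limit of $(X_k,M_k^{-1},X_{k+1})$ as $\epsilon\to0$, with the times $k$ chosen arbitrarily. Then

$$X_+=X(\beta I+\alpha L),\qquad 0\preceq L\preceq I,\qquad \|X\|\le1.$$

Furthermore,

$$Lx=x\quad\Longrightarrow\quad\|Xx\|=\|x\|. \tag{24}$$

To see this, apply (23) one step earlier to the unit vector along $M_k^{-1}x$.

Let $\sigma_j$ denote the $j$th largest singular value. Clearly $\sigma_j(X_+)\le\sigma_j(X)$. We claim that the inequality is strict if $0<\sigma_j(X)<1$. Otherwise, the minimax principle gives a unit vector $y$, orthogonal to the first $j-1$ left singular vectors of $X$, with

$$\|(\beta I+\alpha L)X^Hy\|=\sigma_j(X).$$

Then $x=X^Hy$ is nonzero and $Lx=x$. But $\|Xx\|\le\sigma_j(X)\|x\|$, contrary to (24).

Fix $\tau\in(0,1/4)$. By compactness, for small $\epsilon$, $\sigma_j(X_k)$ decreases by a fixed positive amount whenever it lies in $[\tau,1-\tau]$. It never increases by more than $o(1)$. Thus it either remains above $1-\tau$ or eventually remains below $2\tau$.

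Let $\tau$ tend to zero slowly. Along a subsequence, there is an integer $r$ such that $r$ singular values of $X_k$ are $1+o(1)$ and the others are $o(1)$. We have $r\ge1$, because the normalization makes Step 2 applicable at arbitrarily late times.

In every limit, $X$ and $X_+$ are now partial isometries of rank $r$. Equality of their Frobenius norms shows that $L$ is the identity on the range of $X^HX$, so $X_+=X$. By (24), this range is the whole eigenspace of $L$ for the eigenvalue one.

Let $Q_k$ be the spectral projector for the $r$ smallest eigenvalues of $M_k$. It follows that these eigenvalues are $1+o(1)$ and that $Q_k=X_k^HX_k+o(1)$. With (21) and (23), we conclude that

$$Q_{k+1}=Q_k+o(1),\qquad (P_k-W_k)Q_{k+1}=o(1), \tag{25}$$

and that

$$W_kQ_k,\quad W_kQ_{k+1},\quad U_kQ_k,\quad U_kQ_{k+1},\quad P_kQ_{k+1}\quad\text{are }O(1). \tag{26}$$

If $r=p$, (25) is already a contradiction.

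*Step 4) Deflation.* Let $Z_k$ have orthonormal columns spanning $\ker Q_k$. Choose these bases successively so that $H_k=Z_k^HZ_{k+1}$ is Hermitian and positive definite. Then $H_k=I+o(1)$, and

$$Z_{k+1}-Z_kH_k=Q_kZ_{k+1},\qquad Z_k-Z_{k+1}H_k=Q_{k+1}Z_k. \tag{27}$$

Both right sides are $o(1)$, and their difference is $(Z_{k+1}-Z_k)(I+H_k)$. By (26), therefore,

$$W_k(Z_{k+1}-Z_k)=o(1),\qquad U_k(Z_{k+1}-Z_k)=o(1). \tag{28}$$

Define $W_k'=W_kZ_kH_k$. Since the range of $Z_k$ is invariant under $M_k$, we have the exact identity $P(W'_k)=P_kZ_kH_k^{-1}$. Equations (26) and (27) then yield

$$W_k'=W_kZ_{k+1}+o(1),\qquad P(W_k')=P_kZ_{k+1}+o(1). \tag{29}$$

From (17), (28), and (29),

$$U_{k+1}Z_{k+1}=\beta\,U_kZ_k+\alpha P(W_k')+o(1).$$

Since $\beta<1$, the sequence $U_kZ_k$ is within $o(1)$ of an exact solution $U_k'$ of this recursion. By (17), (28), (29), and the lower bound on $\sigma_{\min}(W_k)$,

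$$\|(W_k'-U_k')x\|\le o(1)\,\|W_k'x\|.$$

Thus $W_k'$ is an $o(1)$-trajectory with $p-r$ columns. The induction hypothesis and (29) give $(P_k-W_k)Z_{k+1}=o(1)$. Together with (25), this gives $P_k-W_k=o(1)$, a contradiction. ∎

*Proof of Theorem 2:* Fix a small $\eta$ depending on $\alpha$. By Lemmas 3 and 4, we can choose $c_1\le\alpha\beta/2$ so that $\|P_k-W_k\|\le\eta$ for all large $k$. Since $P_k^HP_k=I+P_k^H(P_k-W_k)$, we then have $\|P_k\|\le1+\eta$.

Put $D_k=W_{k+1}-W_k=A(P_k-W_k)$. The inequality $C\succeq P_kM_kP_k^H$ gives

$$\det M_{k+1}\ge|\det(I+P_k^HD_k)|^2\det M_k.$$

For $\|V\|<1$, the power series of the logarithm gives

$$\log|\det(I+V)|\ge\operatorname{Re}\operatorname{tr}V-\frac{\|V\|_F^2}{2(1-\|V\|)}.$$

Combining these with $\|A\|\le1-\beta/2$, we find, for $\eta$ small enough,

$$J(W_{k+1})-J(W_k)\ge\operatorname{tr}(D_k^HA^{-1}D_k)-(1+O(\eta))\|D_k\|_F^2\ge\frac\beta4\|D_k\|_F^2. \tag{30}$$

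We use the following result [10, Th. 3.2], whose proof needs only a neighborhood of an accumulation point. Let a sequence stay in a compact subset of the domain of a real analytic function. Suppose that each step increases the function by at least a fixed positive multiple of the gradient norm times the step length, and that a step with zero increase has zero length. Then the sequence converges.

By Lemma 3 and (30), this applies to the tail of $W_k$. The limit is a fixed point, hence an orthonormal basis of an invariant subspace.

It remains to exclude nonprincipal limits for almost all starts. We use the standard strict-saddle argument (cf. [11]) in a form that does not need an invertible map.

Let $\lambda_p>\lambda_{p+1}$, and let $W_*$ be a nonprincipal fixed point. There are eigenvectors $z\perp\operatorname{range}W_*$ of $C$ and $x$ of $M(W_*)$, with respective eigenvalues $\lambda>\lambda'$. The Hessian of $J$ multiplies $zx^H$ by $\lambda/\lambda'-1>0$. The derivative $I+A\nabla^2J(W_*)$ of (1) is self-adjoint for the inner product $\operatorname{Re}\operatorname{tr}(X^HA^{-1}Y)$. It therefore has an eigenvalue above one.

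Work in the norm of this inner product. Write $d=d^u+d^c$, where $d^u$ is the component for the eigenvalues of modulus above one, and let $1+4\tau$ be the least such modulus. Choose a ball about $W_*$ on which the derivative differs from its value at $W_*$ by at most $\tau$.

Suppose that two trajectories remain in this ball forever and that their difference satisfies $\|d^u\|\ge\|d^c\|$. This inequality persists, and $\|d^u\|$ is multiplied by at least $1+2\tau$ at each step. Hence $d=0$. The starting points of such trajectories thus lie on a Lipschitz graph over a proper subspace, which is a null set. Countably many such balls cover the nonprincipal fixed points.

Finally, the map (1) is real analytic on the connected set of full-rank matrices. Its Jacobian determinant is not identically zero, because its derivative at $tW$ tends to multiplication by $I-A$ as $t\to\infty$. Hence preimages of null sets are null. The starts that lead to nonprincipal limits therefore form a null set. ∎

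## V. Conclusions

We have determined how far the orthonormal property of the NIC algorithm extends from one common leakage factor to one factor per sensor. With a common factor, it holds for every positive definite covariance and every full-rank start. For $n\ge p+2$, it survives a mismatch of order $1/\log\kappa$ and no more. For real data and $p=1$, the failure beyond that order can be a stable cycle, which a random initialization reaches with positive probability.

The examples need a very large eigenvalue spread when the mismatch is small, and Theorem 2 shows that this is unavoidable. We have not estimated the size of their basins. The constant $c_1$ comes from a compactness argument and is not explicit. Its dependence on $n$, the case $n=p+1$, and the existence of stable cycles for complex data or for $p\ge2$ are not settled here.
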